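# Tight Size Lower Bounds for Distilling Offline RL Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a small, freely optimized synthetic one. Gupta, Saket and Raghuveer proposed distilling offline RL datasets so that the Bellman loss of every bounded linear action-value predictor in $\mathbb R^d$ is preserved. Their guarantee applies once a good synthetic dataset exists, and leaves open how large it must be.

We show that additive error $\varepsilon$ requires $\Theta(d/\varepsilon^2)$ transitions in the worst case, for $2^{-cd}\le\varepsilon\le c$ with $c>0$ an absolute constant. A uniformly random subsample already achieves this size, whereas $d+1$ synthetic points distill linear regression exactly. The lower bound holds even if the synthetic transitions have arbitrary weights, rewards, features and action sets. It also holds if they only have to rank predictors whose losses differ by more than $\varepsilon$.

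With $A\ge4$ actions, the optimal size is $\min\{d,\log A\}/\varepsilon^2$ up to factors polylogarithmic in $1/\varepsilon$. With four actions and $d=5$, lossless distillation can be unable to save even one transition. Our main tool is a rigidity lemma that turns $m$ synthetic transitions into a rank-$m$ approximation of a prescribed correlation matrix.

## 1 Introduction

The simplest way to shrink a dataset is to subsample it. Dataset distillation (DD) spends far more effort, and optimizes synthetic examples that need not resemble real ones. For linear regression this effort pays off. The loss depends only on a second-moment matrix, so $d+1$ synthetic points reproduce it exactly.

Gupta, Saket and Raghuveer [1] carried loss matching over to offline reinforcement learning (RL). They optimize $m$ synthetic transitions to match the Bellman loss on sampled predictors, and bound the number of predictors needed for the match to extend to all bounded linear ones. The size $m$ is an input to their algorithm. Their only lower bound on it is $d+1$, for regression. For general feature maps their only upper bound comes from subsampling, although in their experiments optimized data clearly outperforms a random subset.

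This leaves the question of whether some distillation method is guaranteed to beat subsampling on the Bellman loss. There is a reason to hope so. A synthetic next state can carry a whole convex set of action features, and one such set can replace many. For example, any sum of squares of nonnegative support functions is the square of a single support function.

**Our Contributions.** We show that this freedom does not help in the worst case.

**A tight bound on the synthetic size.** We construct one training dataset on which, for every budget $d\le m<2^d$, every synthetic dataset has error $\Omega(\sqrt{d/m})$. Uniform subsampling has error $O(\sqrt{d/m})$.

**A bound that goes beyond loss matching.** The same lower bound holds for the regret of using the synthetic data to choose between two predictors. It therefore applies to any distillation objective whose output is meant to support model selection.

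**Small action sets.** Four actions force error $m^{-1/2}$, up to logarithmic factors, in dimension $O(\log m)$. Two actions do so in dimension $O(m)$.

## 2 Previous Related Work

**Dataset Distillation.** Wang et al. [2] introduced DD and gave a lower bound, linear in the dimension, for one gradient step on linear regression. Maalouf et al. [3] bound the size of distilled sets for kernel ridge regression. Izzo and Zou [4] give exact constructions for linear regression and impossibility results for exact distillation of logistic and kernel regression. More recently, Kinoshita et al. [5] proved memory upper bounds for multi-index tasks. Nganjimi et al. [6] identified a rank bottleneck for trajectory matching, conditional on the dimension of the synthetic gradient span. In offline RL, the methods preceding [1] use behavioral cloning [7, 8]. None of these works determines the size needed for the Bellman loss.

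**Coresets and Sketches.** The closest lower bounds restrict either the compression method or the content of a synthetic point. Feldman [9] shows that uniform convergence for convex Lipschitz losses needs $\Omega(d/\varepsilon^2)$ i.i.d. samples. Bourgain, Lindenstrauss and Milman [10] bound the number of segments needed to approximate a zonoid. Munteanu et al. [11] and Li, Wang and Woodruff [12] count bits, for the logistic loss and for $\ell_p$ norms respectively. These arguments do not apply to our synthetic transitions, each of which may hold an arbitrary convex body.

**Ideas we borrow.** We encode bits by maxima over a spherical code as in [9]. Lemma C.1 is a matrix form of the encoding argument by which Larsen and Nelson [13] proved the Johnson–Lindenstrauss lemma optimal; see also [14]. Our small-action instances use the high frequencies of a kink, as do [10, 12], together with the standard trace bound on rank [15]. The new ingredient is the reduction in Appendix B.

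## 3 Problem Definition

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for $\log_2$. The letters $c,C$ denote positive absolute constants whose values may change. The discount is any fixed $\gamma\in[1/2,1)$.

**Training datasets.** We use the setting of [1], with features $\phi(s,a)\in\mathbb R^d$ of norm at most $1$ and rewards in $[0,1]$. For $D_{\rm train}=\{(s_i,a_i,r_i,s_i')\}_{i=1}^n$, the Bellman loss of the predictor $v^{\sf T}\phi$ is

$$L(D_{\rm train},v)=\frac1n\sum_{i=1}^n\big(r_i+h_i(v)\big)^2,\qquad h_i(v)=\gamma\max_{a\in\mathcal A}v^{\sf T}\phi(s_i',a)-v^{\sf T}\phi(s_i,a_i).$$

Each $h_i$ is *sublinear*: $h_i(u+v)\le h_i(u)+h_i(v)$, and $h_i(tv)=t\,h_i(v)$ for $t\ge0$.

**Synthetic datasets.** A synthetic dataset of size $m$ consists of weights $\mu_j\ge0$, rewards $\hat r_j\in\mathbb R$ and arbitrary sublinear functions $\hat h_j:\mathbb R^d\to\mathbb R$. Its loss is

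$$L(D_{\rm syn},v)=\sum_{j=1}^m\mu_j\big(\hat r_j+\hat h_j(v)\big)^2 .$$

This includes the synthetic datasets of [1], however $\phi$ behaves away from the training data. It also allows terminal transitions, features of any norm, and a newly designed feature map and action set.

**Error and regret.** With $u,v$ ranging over the unit ball, define

$$\mathrm{err}=\sup_v\,\big|L(D_{\rm train},v)-L(D_{\rm syn},v)\big|,$$

$$\mathrm{reg}=\sup\big\{L(D_{\rm train},v)-L(D_{\rm train},u)\ :\ L(D_{\rm syn},v)\le L(D_{\rm syn},u)\big\}.$$

The guarantee in [1] is $\mathrm{err}^2\le\Delta$. The regret is the worst excess training loss incurred by minimizing the synthetic loss over a set of candidate predictors. It is unchanged by strictly increasing transformations of the synthetic loss, and $\mathrm{reg}\le2\,\mathrm{err}$. We prove lower bounds for the regret and upper bounds for the error.

A lower bound remains valid when the dimension or the number of actions grows, since we can append zero coordinates and duplicate actions.

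## 4 Our Results

**General action sets.** Our main result is the following.

**Theorem 4.1.** *For all integers $d\ge7$ and $\ell\ge4$, there is a training dataset in dimension $d$ with at most $2^{8\ell}$ actions such that every synthetic dataset of any size $m<2^\ell$ has*

$$\mathrm{reg}\ \ge\ c\,2^{-C\ell/d}\,\min\big\{1,\sqrt{\ell/m}\big\}.$$

*In particular, $\ell=d$ gives $\mathrm{reg}\ge c\min\{1,\sqrt{d/m}\}$ for all $m<2^d$.*

**Few actions.** The exponent $1/2$ does not depend on having many actions.

**Theorem 4.2.** *Let $m\ge1$.*

*(a) For every integer $k\ge1$, there is a training dataset with four actions in dimension $2k+3$ on which every synthetic dataset of size $m$ has*

$$\mathrm{reg}\ge c\,k^{-4}m^{-1/2-4/k}.$$

*For $k=\lceil\log 2m\rceil$, this is $\Omega\big(m^{-1/2}\log^{-4}(2m)\big)$.*

*(b) There is a training dataset with two actions in dimension $O(m)$ on which every synthetic dataset of size $m$ has $\mathrm{reg}\ge c\,m^{-1/2}\log^{-2}(2m)$.*

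*(c) For every $n\ge2$, there is a training dataset of $n$ transitions, with four actions in dimension five, on which every synthetic dataset with zero regret has size at least $n$.*

**Matching upper bounds.** The next statement follows from standard chaining and discrepancy arguments. We include it to show that the lower bounds are tight.

**Proposition 4.3.** *Consider any training dataset in dimension $d\ge2$.*

*(a) A uniform sample of $m$ transitions, drawn with replacement, has $\mathbb E\,\mathrm{err}\le C\sqrt{d/m}$. If there are $A\ge2$ actions and $\varepsilon\le1/2$, then $m\ge C\varepsilon^{-2}\log A\,\log^2(1/\varepsilon)$ gives $\mathbb E\,\mathrm{err}\le\varepsilon$.*

*(b) Some subset of at most $m$ transitions has $\mathrm{err}\le C\sqrt{d/m}\cdot m^{-1/(4d)}$.*

Let $m^*(d,A,\varepsilon)$ be the least size at which regret at most $\varepsilon$ is achievable for every training dataset with dimension $d$ and at most $A$ actions.

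**Corollary 4.4.** *The following hold for the regret, and equally for the error.*

1. *If $\varepsilon\le c$, $d\ge C\log(1/\varepsilon)$ and $A\ge2^d$, then $m^*=\Theta(d/\varepsilon^2)$.*
2. *If $\varepsilon\le c$, $d\ge C\log(1/\varepsilon)$ and $A\ge4$, then $m^*$ equals $\min\{d,\log A\}/\varepsilon^2$ up to a factor polylogarithmic in $1/\varepsilon$.*
3. *For unrestricted action sets and all $m\ge d\ge7$, the optimal worst-case regret at size $m$ lies between $c\sqrt{d/m}\cdot m^{-C/d}$ and $C\sqrt{d/m}\cdot m^{-c/d}$.*

**Discussion of Our Results.** In the range of Corollary 4.4(1), the conclusion of [1, Theorem 4.3] cannot hold on all inputs with $m=o(d/\Delta)$. This is so regardless of how many predictors are sampled and how well the objective is optimized. By part 3, the subsampling rate can be beaten by an unbounded factor exactly when $(\log m)/d\to\infty$.

The tractable cases of [1] behave very differently. Regression has exact size $d+1$, and truncating its second-moment matrix gives error $O(1/m)$ in every dimension. Theorem 4.2(b) shows that two actions destroy this rate. For a decomposable map $\phi(s,a)=\phi_1(s)+\phi_2(a)$, the loss depends on the data only through the first two moments of $(\phi(s,a)-\gamma\phi_1(s'),r)$ [1, Appendix E]. An affine image of a regular simplex matches these moments, so $d+2$ synthetic transitions in our sense are exact. By Theorem 4.2(c), no bound independent of $n$ extends to general feature maps.

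Our instances are finite tables of features. By Kirszbraun's theorem and projection onto the unit ball, they extend to the bounded Lipschitz maps required in [1]. They also need not be large. For a given $d\le m<2^d$, Proposition 4.3(a) lets us replace the instance of Theorem 4.1 by $Cm$ of its transitions, since the regret changes by at most twice the sampling error.

These are worst-case results, so they are consistent with the experiments in [1]. They concern comparisons between predictors, and make no claim about policy returns. No comparable bound is possible if only one global minimizer $v^*$ must be preserved, because the $d$ residuals $v^*_j-v_j$ already encode it.

**Organization of the Paper.** Section 5 outlines the proofs. Appendix A lists standard tools and Appendix B gives the reduction. Appendices C and D prove Theorems 4.1 and 4.2. Appendix E proves Proposition 4.3 and Corollary 4.4.

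## 5 Overview of our Techniques

**Proof Outline of Theorem 4.1.** Collect the homogeneous parts of the training and synthetic residuals into vectors $F(v)\in\mathbb R^n$ and $H(v)\in\mathbb R^m$. Both losses are quadratic along rays. We use this to show that small regret forces $\|H(v)\|^2\approx\|F(v)\|^2$ after rescaling.

If $H$ were linear, polarization would now give $\langle H(u),H(v)\rangle\approx\langle F(u),F(v)\rangle$. The left side is a matrix of rank at most $m$. For sublinear $H$, the obstacle is the nonnegative gap $H(u)+H(v)-H(u+v)$.

We control this gap through two properties of the training data. First, it has a bias direction $\mathbf e$. Second, it has enough common zeros that every sufficiently shifted predictor is a sum of two of them. Together these force $H(\mathbf e)$ to dominate all other values of $H$ coordinatewise, up to a constant factor and a small error. It follows that $H$ is almost additive wherever $F$ is additive. The resulting error in inner products is linear in the regret, which is essential for a tight bound.

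Finally, we let an action be a pair of independent choices acting on disjoint blocks of features. Then $F$ is additive across the blocks, while each block can encode exponentially many Boolean functions. We put coordinate functions in one block and majorities in the other. Their correlation matrix has large approximate rank.

**Proof Outline of Theorem 4.2.** With two choices per block, a block computes a threshold function $\max\{p^{\sf T}x,y\}$. Linear combinations over thresholds produce the characters of a finite abelian group, whose correlation matrix is the identity. To use only two actions in total, we replace one block by a linear function.

## 6 Conclusions

For the Bellman loss, optimizing synthetic transitions gains at most a constant factor over uniform subsampling in the worst case, at every size from $d$ to $2^d$. This remains true with a redesigned feature map and when only rankings matter. We leave open the polylogarithmic factors for small action sets, and the optimal size for two or three actions in low dimension.

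## A Preliminaries for Appendix

For vectors, inequalities, absolute values $|\cdot|$, positive parts $(\cdot)_+$ and sublinearity are understood coordinatewise. The following standard facts are used only for the upper bounds.

**Chaining** [16, Chapters 4–5; 17, Chapter 11]. Consider a class of functions with values in $[0,9]$. Let $N(\tau)$ be its covering number in the empirical $L_2$ metric of $m$ i.i.d. samples. For any $\tau_0\in[0,9]$, the expected uniform deviation of the sample means is at most

$$C\tau_0+\frac C{\sqrt m}\,\mathbb E\int_{\tau_0}^9\sqrt{1+\log N(\tau)}\,d\tau .$$

If a continuous process on the unit ball of $\mathbb R^d$ has increments $X_u-X_v$ that are subgaussian with parameter $K\|u-v\|$, then

$$\mathbb E\sup_{\|u-v\|\le\tau}|X_u-X_v|\le CK\int_0^\tau\sqrt{d\log(1+2/t)}\,dt.$$

**Dual Sudakov inequality** [17, Section 3.3]. The $\tau$-covering number of the Euclidean unit ball in a seminorm $\|\cdot\|_*$ satisfies $\sqrt{\log N(\tau)}\le C\,\mathbb E\|g\|_*/\tau$, where $g$ is standard Gaussian.

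**Gram–Schmidt walk** [18]. For vectors $b_i$ of norm at most $1$, there are random signs $\sigma_i$ such that $\mathbb E\exp\langle\theta,\sum_i\sigma_ib_i\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.

## B From Synthetic Datasets to Low-Rank Matrices

Let $\mathbf e$ be the last coordinate vector. All our instances come from functions

$$f_i(v)=\max_{a\in\mathcal A}p_{ia}^{\sf T}v+\mathbf e^{\sf T}v,\qquad p_{ia}\perp\mathbf e,\quad\|p_{ia}\|\le\sqrt2,\quad i\in[n].\tag{1}$$

They satisfy $f_i(v+t\mathbf e)=f_i(v)+t$ for all real $t$, and $|f_i(v)|\le2\|v\|$. Put $F=n^{-1/2}(f_1,\dots,f_n)$.

The training dataset $D_F$ has $2n$ distinct states $s_i,s_i'$, with

$$\phi(s_i,\cdot)=-\tfrac\gamma2\mathbf e,\qquad r_i=\tfrac\gamma8,\qquad\phi(s_i',a)=\tfrac12p_{ia}.$$

Its $i$th residual is $r_i+h_i(v)=\frac\gamma8\big(1+f_i(4v)\big)$. In Appendices B–D, $\rho$ denotes the regret on $D_F$ of a given synthetic dataset of size $m$.

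### B.1 From regret to squared norms

**Lemma B.1.** *There is a sublinear map $H:\mathbb R^d\to\mathbb R^m$ such that, with $\delta=C\rho$,*

$$\big|\,\|H(v)\|^2-\|F(v)\|^2\big|\le\delta\|v\|^2\qquad\text{for all }v.\tag{2}$$

*Proof.* If $\rho\ge2^{-10}$, take $H=0$. Otherwise define

$$\mathcal L(w)=\frac1n\sum_i(1+f_i(w))^2=\frac{64}{\gamma^2}L(D_F,w/4),\qquad\mathcal L'(w)=L(D_{\rm syn},w/4).$$

Absorbing the weights, write $\mathcal L'(w)=\|\mathbf r+H(w)\|^2$ with $\mathbf r\in\mathbb R^m$ and $H$ sublinear. Fix $\eta\in(256\rho,1/4]$. For $\|w\|,\|w'\|\le4$, the definition of regret gives

$$\mathcal L(w)\ge\mathcal L(w')+\eta\quad\Longrightarrow\quad\mathcal L'(w)>\mathcal L'(w').\tag{3}$$

Consider the points $w=-(1+\tau)\mathbf e$ with $\tau\in[-1,2]$. There $\mathcal L=\tau^2$, and $\mathcal L'$ is a polynomial $Q(\tau)=\alpha_2\tau^2+\alpha_1\tau+\alpha_0$. Since $1-(1-\eta)^2\ge\eta$, implication (3) gives

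$$0<Q(\pm1)-Q(\mp(1-\eta))=(2-\eta)(\alpha_2\eta\pm\alpha_1).$$

Thus $|\alpha_1|<\alpha_2\eta$, and in particular $\alpha_2>0$. Rescale $(\mathbf r,H)$ so that $\alpha_2=1$. This rescaling preserves (3) and does not depend on $\eta$.

If $\|w\|\le1/4$, then $\mathcal L(w)\in[1/4,9/4]$, so $\tau_\pm=\sqrt{\mathcal L(w)\pm\eta}$ lie in $[0,2]$. By (3), $Q(\tau_-)<\mathcal L'(w)<Q(\tau_+)$. Hence

$$|\mathcal L'(w)-\alpha_0-\mathcal L(w)|\le3\eta.$$

For a unit vector $v$,

$$\mathcal L'(0)-2\mathcal L'(v/8)+\mathcal L'(v/4)=\|H(v)\|^2/32,$$

and the same identity holds for $\mathcal L$ and $F$. By homogeneity, (2) holds with $\delta=384\eta$. Let $\eta$ decrease to $256\rho$. ∎

### B.2 From squared norms to inner products

Call $F$ *$\delta$-anchored* if, whenever $\|v\|\le1$, we can write

$$v-3\mathbf e=z+z',\qquad\|z\|,\|z'\|\le6,\qquad\|F(z)\|^2,\|F(z')\|^2\le\delta.$$

Call a pair $(u,v)$ in the unit ball *additive* if $F(u+v)=F(u)+F(v)$. Its *gap* is

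$$G(u,v)=H(u)+H(v)-H(u+v)\ge0.$$

**Lemma B.2 (Rigidity).** *Let $F$ as in (1) be $\delta$-anchored, and let $H$ be sublinear and satisfy (2). Every additive pair $(u,v)$ satisfies*

$$\langle G(u,v),|H(w)|\rangle\le C\delta\|w\|\quad\text{for all }w,\tag{4}$$

$$\big|\langle H(u),H(v)\rangle-\langle F(u),F(v)\rangle\big|\le C\delta.\tag{5}$$

*Proof.* Put $R=H(\mathbf e)$.

*Step 1: $R$ dominates $H$.* Let $\|v\|\le1$ and take $z,z'$ as in the definition. By (2), $\|H(z)\|^2$ and $\|H(z')\|^2$ are at most $37\delta$. Since $H(v-3\mathbf e)\le H(z)+H(z')$,

$$\|H(v-3\mathbf e)_+\|\le13\sqrt\delta.\tag{6}$$

Sublinearity gives $-H(v)\le H(-v)$ and $H(\pm v)\le H(\pm v-3\mathbf e)+3R$. Therefore

$$|H(v)|\le3R+H(v-3\mathbf e)_++H(-v-3\mathbf e)_+.$$

By homogeneity, for every vector $G\ge0$ and every $w$,

$$\langle G,|H(w)|\rangle\le\|w\|\big(3\langle G,R\rangle+26\sqrt\delta\,\|G\|\big).\tag{7}$$

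In particular, the expression in parentheses is nonnegative.

*Step 2: it suffices to bound one inner product.* Suppose the gap $G=G(u,v)$ of an additive pair satisfies

$$\langle G,R\rangle\le C\delta.\tag{8}$$

Since $G\le|H(u)|+|H(v)|+|H(u+v)|$, inequality (7) gives

$$\|G\|^2\le12\langle G,R\rangle+104\sqrt\delta\,\|G\|.$$

Thus $\|G\|=O(\sqrt\delta)$, and (7) yields (4). Expanding $H(u+v)=H(u)+H(v)-G$ now gives

$$\|H(u+v)\|^2=\|H(u)\|^2+\|H(v)\|^2+2\langle H(u),H(v)\rangle+O(\delta).$$

The same identity holds exactly for $F$, so (2) yields (5). It remains to prove (8), which we do in three stages.

*Step 3: the pair $(\mathbf e,-\mathbf e)$.* This pair is additive, with gap $G_0=R+H(-\mathbf e)$. Since $\|F(\pm\mathbf e)\|=1$, inequality (2) gives $\|R\|^2-\|H(-\mathbf e)\|^2\le2\delta$. Taking $v=0$ in (6) gives $\|H(-\mathbf e)_+\|\le5\sqrt\delta$. Hence

$$2\delta\ge\|R\|^2-\|H(-\mathbf e)\|^2=\|G_0\|^2-2\langle G_0,H(-\mathbf e)\rangle\ge\|G_0\|^2-10\sqrt\delta\,\|G_0\|.$$

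So $\|G_0\|=O(\sqrt\delta)$, and

$$2\langle G_0,R\rangle=\|G_0\|^2+\|R\|^2-\|H(-\mathbf e)\|^2\le C\delta.$$

This is (8). By Step 2, inequality (4) holds for this pair, and $w=\mathbf e$ gives $\langle G_0,|R|\rangle\le C\delta$.

*Step 4: the pairs $(v,\mathbf e)$.* These are additive for every $\|v\|\le1$. From $H(v)\le H(v+\mathbf e)+H(-\mathbf e)$ we get $0\le G(v,\mathbf e)\le G_0$. Thus

$$\langle G(v,\mathbf e),R\rangle\le\langle G_0,|R|\rangle\le C\delta.$$

By Step 2 and homogeneity,

$$|\langle H(v),R\rangle-\langle F(v),F(\mathbf e)\rangle|\le C\delta\|v\|\qquad\text{for all }v.\tag{9}$$

*Step 5: any additive pair.* Applying (9) to $u$, $v$ and $u+v$ gives

$$\langle G(u,v),R\rangle=\langle F(u)+F(v)-F(u+v),F(\mathbf e)\rangle+O(\delta)=O(\delta).$$

This proves (8). ∎

### B.3 Two-block instances

A *block* in $\mathbb R^k$ is a family of functions

$$g_i(x,y)=\max\Big\{y,\ \max_{p\in P_i}p^{\sf T}x\Big\},\qquad(x,y)\in\mathbb R^k\times\mathbb R,\quad i\in[n],$$

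where each $P_i$ is a finite nonempty subset of the unit ball. A function $\xi:[n]\to\mathbb C$ has *cost* at most $K$ over this block if there are finitely many scalars $\lambda_j$ and points $u_j\in\mathbb R^{k+1}$ with

$$\xi(i)=\sum_j\lambda_jg_i(u_j)\ \text{ for all }i,\qquad\sum_j|\lambda_j|\,\|u_j\|\le K.$$

For real $\xi$ the scalars can be taken real. The constant function $1=g_i(0,1)$ has cost at most $1$.

Two blocks $g,g'$ define the functions

$$f_i(x,y,x',y',b)=g_i(x,y)+g_i'(x',y')+b.\tag{10}$$

These have the form (1), in dimension $2k+3$, with $(1+\max_i|P_i|)(1+\max_i|P_i'|)$ actions.

**Lemma B.3.** *Let $F$ be given by (10). Let $\Xi$ and $\Xi'$ be finite lists of functions of cost at most $K$ over $g$ and $g'$, respectively. Then the matrix*

$$\Big(\frac1n\sum_i\xi(i)\xi'(i)\Big)_{\xi\in\Xi,\ \xi'\in\Xi'}$$

*is entrywise within $CK^2\rho$ of a matrix of rank at most $m$. The latter matrix can be taken real if all the functions are real.*

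*Proof.* We first check that $F$ is $0$-anchored. For $v=(x,y,x',y',b)$ in the unit ball, put $T=(3-b)/2\in[1,2]$. Then

$$v-3\mathbf e=(x,T,x',T,-2T)+(0,y-T,0,y'-T,0).$$

Both summands have norm at most $5$, and every $f_i$ vanishes on both.

Take $H$ from Lemma B.1. Identify $u=(x,y)$ with $(x,y,0,0,0)$, and $u'=(x',y')$ with $(0,0,x',y',0)$. Any such pair of unit vectors is additive. By (5) and homogeneity,

$$\Big|\langle H(u),H(u')\rangle-\frac1n\sum_ig_i(u)g_i'(u')\Big|\le C\rho\,\|u\|\,\|u'\|.$$

For $\xi(i)=\sum_j\lambda_jg_i(u_j)$, put $U_\xi=\sum_j\lambda_jH(u_j)$, and define $V_{\xi'}$ in the same way. By bilinearity, the matrix $(U_\xi^{\sf T}V_{\xi'})$ is the required approximation. Its rank is at most $m$. ∎

## C Proof of Theorem 4.1

Put $N=4^\ell$.

### C.1 Matrices of large approximate rank

The following lemma adapts the argument of [13].

**Lemma C.1.** *For each integer $1\le t\le2^\ell$, there is a list of $N^2$ subsets of $[N]$, each of size $t$, whose incidence matrix is not entrywise within $1/8$ of any real matrix of rank at most $t\ell/4$.*

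*Proof.* Let $r=\lfloor t\ell/4\rfloor$, so that $1\le r\le N$. We count the lists whose $N\times N^2$ incidence matrix has such an approximation $M$.

Among the columns of $M$, choose a basis of the column space that spans the largest volume. By Cramer's rule, every column is a combination of these basis columns with coefficients in $[-1,1]$.

Round the entries of the basis columns to the nearest multiple of $1/(8r)$, and let $W$ be the span of the results. The entries lie in $[-1/8,9/8]$, so there are at most $(11r)^{rN}$ possibilities for $W$. Every indicator vector in the list is within $\ell_\infty$ distance $1/8+1/16\le1/4$ of $W$.

For a fixed $W$, at most $6^r$ vectors of $\{0,1\}^N$ are this close to $W$. Indeed, their approximants in $W$ have $\ell_\infty$ norm at most $5/4$ and mutual distances at least $1/2$. So the open balls in $W$ of radius $1/4$ around them are disjoint and lie in the ball of radius $3/2$, and we compare volumes.

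Since $11r\le2^N$, the number of approximable lists is at most

$$(11r)^{rN}6^{rN^2}\le12^{rN^2}.$$

The total number of lists is larger:

$$\binom Nt^{N^2}\ge(N/t)^{tN^2}\ge2^{\ell tN^2}\ge16^{rN^2}.\qquad∎$$

### C.2 Encoding Boolean functions in a block

**Lemma C.2.** *Let $k\ge2$ and $\theta=2^{-5\ell/(k-1)}$. For any $J\le2^{5\ell}$ functions $\xi_1,\dots,\xi_J:[n]\to\{\pm1\}$, there is a block in $\mathbb R^k$ with all $|P_i|\le J$ over which each $\xi_j$ has cost at most $11\theta^{-2}$.*

*Proof.* A maximal $\theta$-separated subset of the unit ball of $\mathbb R^{k-1}$ is a $\theta$-cover. It therefore has at least $\theta^{-(k-1)}\ge J$ points. Lifting them to the upper hemisphere gives unit vectors $z_1,\dots,z_J\in\mathbb R^k$ whose pairwise inner products are at most $y_0=1-\theta^2/2>0$.

Take $P_i=\{\frac{1+\xi_j(i)}2z_j:j\in[J]\}$. Then $g_i(z_j,y_0)$ equals $1$ if $\xi_j(i)=1$, and equals $y_0$ otherwise. Thus

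$$\xi_j(i)=4\theta^{-2}\big(g_i(z_j,y_0)-y_0\,g_i(0,1)\big)-g_i(0,1).$$

The cost is at most $4\theta^{-2}(\sqrt2+1)+1\le11\theta^{-2}$. ∎

### C.3 Completing the proof

Let $k=\lfloor(d-3)/2\rfloor$. Since $d\ge7$, we have $k\ge2$ and $k-1\ge d/8$. Index the transitions by $\omega\in\{\pm1\}^N$.

Use Lemma C.2 to encode the $N$ coordinate functions $\omega_j$ in the first block. For each odd $t<2^\ell$, fix a list from Lemma C.1. In the second block, encode

$$\mathrm{Maj}_S(\omega)=\mathrm{sign}\Big(\sum_{j\in S}\omega_j\Big)$$

for every set $S$ in these lists. There are at most $2^\ell N^2=2^{5\ell}$ such functions. The instance (10) has dimension at most $d$, and at most $(4^\ell+1)(2^{5\ell}+1)\le2^{8\ell}$ actions. It does not depend on $m$.

For $|S|=t$, a coordinate in $S$ affects the majority exactly when the other $t-1$ coordinates tie. Hence

$$\mathbb E_\omega[\omega_j\mathrm{Maj}_S(\omega)]=\beta_t\mathbf 1[j\in S],\qquad\beta_t=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge\frac1{\sqrt{2t}}.$$

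Given $m<2^\ell$, let $t$ be the least odd integer that is at least $4m/\ell$. Since $4m/\ell\le2^\ell-1$, we have $t<2^\ell$. Also $m\le t\ell/4$ and $t\le6\max\{1,m/\ell\}$.

By Lemma B.3, the incidence matrix of the list for $t$ is entrywise within $C\theta^{-4}\rho/\beta_t$ of a real matrix of rank at most $m$. By Lemma C.1, this distance exceeds $1/8$. Therefore

$$\rho\ge c\,\theta^4\beta_t\ge c\,2^{-160\ell/d}\min\{1,\sqrt{\ell/m}\}.\qquad∎$$

## D Proof of Theorem 4.2

For an integer $q\ge2$, index the transitions by $I=\{0,\dots,q-1\}^k$, so that $n=q^k$. Use the block with $P_i=\{i/(q\sqrt k)\}$. Let $\zeta=\exp(2\pi\sqrt{-1}/q)$, and for $\alpha\in I$ let $\chi_\alpha(i)=\zeta^{\alpha^{\sf T}i}$.

**Lemma D.1.** *Every $\chi_\alpha$, and its complex conjugate, has cost $O(k^2q^2)$.*

*Proof.* Put $M=kq^2$ and $t=\alpha^{\sf T}i\in\{0,\dots,M\}$. For $0\le j\le M$, the function

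$$(t-j)_+=g_i(q\sqrt k\,\alpha,\,j)-j\,g_i(0,1)$$

has cost at most $3M$. Comparing second differences and the values at $t=0,1$ shows that

$$\zeta^t=1+(\zeta-1)t+(\zeta-1)^2\sum_{j=1}^M\zeta^{j-1}(t-j)_+.$$

Since $|\zeta-1|\le\min\{2,2\pi/q\}$, the cost is at most $1+6M+12\pi^2M^2/q^2=O(k^2q^2)$. Conjugating the coefficients handles $\overline{\chi_\alpha}$. ∎

### D.1 Four actions: parts (a) and (c)

Use this block twice in (10), which gives four actions. Apply Lemma B.3 to the characters and their conjugates. By orthogonality of characters, the $n\times n$ identity matrix is entrywise within $\eta=Ck^4q^4\rho$ of a matrix $B$ of rank at most $m$.

For (c), take $k=1$ and $q=n$. If $\rho=0$, then $B$ is the identity, so $m\ge n$.

For (a), take $q=\lceil(4m)^{1/k}\rceil$. Then $2\le q\le8m^{1/k}$ and $n\ge4m$. Cauchy–Schwarz on the singular values gives $|\mathrm{tr}\,B|^2\le m\|B\|_F^2$. If $\eta\le1/(4\sqrt m)$, then dividing by $n^2$ would give

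$$\frac9{16}\le(1-\eta)^2\le\frac mn(1+\eta)^2+m\eta^2\le\frac{25}{64}+\frac1{16}=\frac{29}{64},$$

a contradiction. Hence $\eta>1/(4\sqrt m)$, and so $\rho\ge ck^{-4}m^{-1/2-4/k}$. ∎

### D.2 Two actions: part (b)

Take $q=2$, so that the characters are real. Let $k=\lceil\log2m\rceil+k_0$ for a large constant $k_0$, and let $n=2^k$. For $x'\in\mathbb R^n$, define

$$f_i(x,y,x',b)=g_i(x,y)+x_i'+b.$$

This has the form (1), with two actions, in dimension $n+k+2=O(m)$.

For $v=(x,y,x',b)$ in the unit ball, put $T=3-b\in[2,4]$. Then

$$v-3\mathbf e=(x,T,x',-T)+(0,y-T,0,0).$$

Both summands have norm at most $6$. The function $f_i$ equals $x_i'$ on the first and $0$ on the second. So $F$ is $(1/n)$-anchored, and Lemmas B.1 and B.2 apply with $\delta=C\rho+1/n$.

Identify $x'$ with $(0,0,x',0)$. Applying Hahn–Banach to each coordinate of $H$ gives a linear map $\Lambda:\mathbb R^n\to\mathbb R^m$ with $\Lambda x'\le H(x')$ for all $x'$. Using this at both $x'$ and $-x'$, we get for unit $x'$ that

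$$0\le H(x')-\Lambda x'\le G(x',-x').$$

The pair $(x',-x')$ is additive, and so is $(u,x')$ for every unit vector $u=(x,y,0,0)$. Apply (4) to the first pair and (5) to the second. By homogeneity, for all $u=(x,y,0,0)$ and all unit $x'$,

$$\Big|\langle H(u),\Lambda x'\rangle-\frac1n\sum_ig_i(x,y)\,x_i'\Big|\le C\delta\|u\|.$$

Form the linear combinations of Lemma D.1 and take the supremum over $x'$. This gives vectors $U_\alpha\in\mathbb R^m$ with

$$\|\Lambda^{\sf T}U_\alpha-\chi_\alpha/n\|\le Ck^2\delta\qquad\text{for all }\alpha\in I.$$

The vectors $\chi_\alpha/n$ form an orthogonal basis of $\mathbb R^n$ and have length $n^{-1/2}$. The range of $\Lambda^{\sf T}$ has dimension at most $m$, so their average squared distance to it is at least $(1-m/n)/n\ge1/(2n)$. Therefore

$$\rho+\frac1n\ge\frac c{k^2\sqrt n}.$$

For large enough $k_0$, the term $1/n$ is at most half of the right side. Since $n=O(m)$ and $k=O(\log2m)$, part (b) follows. ∎

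## E Proofs of Proposition 4.3 and Corollary 4.4

Let $\psi_i(v)=(r_i+h_i(v))^2$, and define the seminorm

$$\|v\|_i=\max\Big\{|v^{\sf T}\phi(s_i,a_i)|,\ \sup_a|v^{\sf T}\phi(s_i',a)|\Big\}\le\|v\|.$$

On the unit ball, $0\le\psi_i\le9$ and $|\psi_i(u)-\psi_i(v)|\le12\|u-v\|_i$.

### E.1 Uniform sampling

Euclidean nets give $\log N(\tau)\le d\log(1+24/\tau)$ for the loss class. Chaining with $\tau_0=0$ proves the first bound in Proposition 4.3(a).

For the second bound, let $\|v\|_*^2$ be the average of $\|v\|_i^2$ over the sample. Each $\|g\|_i$ is the largest absolute value of $A+1$ centered Gaussians of variance at most $1$. Hence $\mathbb E\|g\|_*\le C\sqrt{\log A}$, and the dual Sudakov inequality gives $\sqrt{\log N(\tau)}\le C\sqrt{\log A}/\tau$. Chaining with $\tau_0=c\varepsilon$ yields

$$\mathbb E\,\mathrm{err}\le\varepsilon/2+C\sqrt{(\log A)/m}\,\log(1/\varepsilon).\qquad∎$$

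### E.2 Repeated halving

Let $J$ be a set of at most $\nu$ indices, where $\nu\ge1$ is real. Put $\tau=3\nu^{-1/(2d)}$. The unit ball has a $\tau$-net $\mathcal N$ with $|\mathcal N|\le\sqrt\nu$. Apply the Gram–Schmidt walk to the vectors

$$\frac1{\sqrt3}\Big(e_i,\ 1,\ \big(\psi_i(u)/(9\nu^{1/4})\big)_{u\in\mathcal N}\Big),\qquad i\in J,$$

where the $e_i$ are the standard basis of $\mathbb R^J$. Each of these vectors has norm at most $1$.

Set $X_v=\sum_{i\in J}\sigma_i\psi_i(v)$. The sum $\sum_i\sigma_i$ is subgaussian with parameter $C$. Each $X_u$ with $u\in\mathcal N$ is subgaussian with parameter $C\nu^{1/4}$, and each increment $X_u-X_v$ with parameter $C\sqrt\nu\|u-v\|$. A maximum over the net and chaining give

$$\mathbb E\Big[\Big|\sum_i\sigma_i\Big|+\sup_v|X_v|\Big]\le C\nu^{1/4}\sqrt{\log2\nu}+C\sqrt\nu\,\tau\sqrt{d+\log\nu}\le C\sqrt{d\nu}\,\nu^{-1/(4d)}.$$

The last step uses $d\ge2$ and the boundedness of $\sqrt{1+x}\,2^{-x/4}$, at $x=(\log\nu)/d$. Fix signs that achieve this bound.

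Start with $J=[n]$ and $\nu=n$. While $\nu>m$, replace $J$ by its smaller sign class and $\nu$ by $\nu/2$. One step changes each of $\nu^{-1}\sum_{i\in J}\psi_i(v)$ and $|J|/\nu$ by at most $C\sqrt d\,\nu^{-1/2-1/(4d)}$. These changes form a geometric series with sum at most $\eta=C\sqrt d\,m^{-1/2-1/(4d)}$.

At the end $|J|\le m$, and normalizing by $|J|$ instead of $\nu$ adds error at most $9\eta$. If $J$ is empty, then $\eta\ge1$ and any single transition has error at most $9\eta$. This proves Proposition 4.3(b). ∎

### E.3 Proof of Corollary 4.4

All the upper bounds follow from Proposition 4.3. For the lower bounds, let $\kappa=\min\{d,\log A\}$.

Suppose first that $\kappa\ge40\log(1/\varepsilon)$, which covers part 1. Take $\ell=\lfloor\kappa/8\rfloor$, so that $4\log(1/\varepsilon)\le\ell\le d$. For $\varepsilon$ below a small constant, Theorem 4.1 shows that regret at most $\varepsilon$ requires $m\ge\min\{2^\ell,c\ell/\varepsilon^2\}$. Since $2^{\ell/2}\ge\ell$ and $2^{\ell/2}\ge\varepsilon^{-2}$, we obtain $m^*\ge c\kappa/\varepsilon^2$.

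Suppose next that $\kappa<40\log(1/\varepsilon)$. Apply Theorem 4.2(a) with $k=\lceil\log(1/\varepsilon)\rceil$ and $m=m^*$. Either $m^*>\varepsilon^{-2}$ or $(m^*)^{4/k}\le2^8$. In both cases,

$$m^*\ge\frac c{\varepsilon^2k^8}\ge\frac{c\,\kappa}{\varepsilon^2\log^9(1/\varepsilon)}.$$

This proves part 2. Part 3 follows from Theorem 4.1 with $\ell=\max\{d,\lceil\log2m\rceil\}$. ∎
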